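\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\Lt}{\mathrm{L}}
\newcommand{\Rt}{\mathrm{R}}
\newcommand{\St}{\mathrm{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Int}{\operatorname{int}}

\title{Time-Optimal Interception of Moving Targets by Dubins Vehicles:\\ A Short Proof by Rearranging Headings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Minimum-Time Intercept Problem (MTIP), in which a planar Dubins vehicle with free final heading must meet a target of known trajectory as early as possible. Zheng, Shao, Chen, and Zhao showed that the solution has one of four types, and that the intercept time is a fixed point of one of three length functions, depending on where the intercept occurs. We give a short, self-contained proof, assuming only that the target moves continuously and that a minimum intercept time exists. The length and endpoint of a path depend only on the time spent at each heading, so any path can be traded for two circular arcs with straight segments inserted. One application of the inverse function theorem and two reflections then leave at most three candidates, up to symmetry, for each endpoint. The proof uses no maximum principle and no earlier theorem on shortest paths, path elongation, or reachable sets.
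\end{abstract}

\section{Introduction}

Meeting a moving target as early as possible is a basic task in guidance. The usual model for a pursuer that can neither stop nor turn sharply, such as a fixed-wing aircraft, is the Dubins vehicle, whose speed is constant and whose turning radius is bounded below. When the target's trajectory is known and the final heading is free, the task is called the Minimum-Time Intercept Problem (MTIP).

For a stationary target, Dubins \cite{Dubins} found the shortest paths with prescribed final heading. Boissonnat and Bui \cite{BB} treated the Relaxed Dubins Problem (RDP), where that heading is free. For a moving target, Meyer, Isaiah, and Shima \cite{MIS} gave conditions under which the best intercept path is a shortest path to the intercept point, and showed that it need not be one in general. Zheng, Shao, Chen, and Zhao \cite[Theorems 1 and 2, Remarks 4 and 5]{ZSCZ} then described the general solution. It is an arc followed by a segment or by an opposite arc. It is also a shortest path, except in a bounded region ahead of the pursuer, where two further paths can occur. Their proof rests on the synthesis in \cite{BB}, on a continuity analysis of three length functions, and on the theorem of Ding, Xin, and Chen \cite{DXC}, which determines all the lengths of paths to a given point.

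Another route uses reachable sets. Cockayne and Hall \cite{CH} determined the positions reachable at a given time. They showed that boundary points are reached by arc--segment or arc--arc paths, with restrictions on the arcs and on the side where the path ends (see the account in \cite[Section 2.3]{Bae}). Buzikov and Galyaev \cite{BG} solved the MTIP on that basis. Patsko, Pyatko, and Fedotov \cite{PPF} and Bae et al.\ \cite{Bae} studied reachable sets by the maximum principle. In both routes to the MTIP, most of the work lies in an imported theorem about curvature-bounded paths.

In this paper the characterization in \cite{ZSCZ} is proved directly from the equations of motion. Beyond calculus, we use the inverse function theorem, the Arzel\`a--Ascoli theorem, and the fact that an average over a compact subset of $\mathbb{R}^3$ lies in its convex hull. The main step is the identity \eqref{EQ:split}, which reduces an arbitrary measurable control to two arcs and a positive measure. No switching function has to be analyzed, and no elongation strategy has to be built. The argument applies to every optimal path and to any continuous target for which a minimum time exists. It also covers intercepts on the boundaries of the regions, which the two theorems of \cite{ZSCZ} leave out. We do not revisit the numerical algorithm of \cite{ZSCZ}.

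Several ingredients have earlier sources. Lemma~\ref{LE:candidates} is essentially a space-time form of the result of \cite{CH}, and what we contribute is its proof. Treating interception through the boundary of a reachable set follows \cite{BG}. Excluding a path by exhibiting another with the same endpoint that fails a necessary condition is a device used in \cite{PPF}, and the variations in Lemma~\ref{LE:key} are of the kind that underlie the maximum principle. Inserting segments is a familiar way to elongate paths (cf.\ \cite[Lemma 1]{CWL}, credited there to Ayala), and describing a curve by the distribution of its tangent directions is classical in convex geometry.

Section~\ref{SE:pre} sets up the problem, Section~\ref{SE:main} states the results, and Section~\ref{SE:ex} illustrates them. The proofs are in Appendix~\ref{AP:proofs}.

\section{Preliminary}\label{SE:pre}

This section formulates the MTIP, gives the one necessary condition we need, and computes the endpoints of paths with two pieces.

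\subsection{Problem Formulation}

Choose units in which the pursuer's speed and minimum turning radius are both $1$, and write positions as $p=x+iy\in\mathbb{C}$. The pursuer starts at the origin, pointing along the positive $y$-axis. Its \emph{heading} $\varphi\in\mathbb{R}$ is measured counterclockwise from that direction, so that
\begin{equation}
\dot p=ie^{i\varphi},\qquad \dot\varphi=u\in[-1,1],\qquad p(0)=0,\quad\varphi(0)=0,
\end{equation}
with $u$ measurable. A \emph{path} of length $t$ is therefore the same as a $1$-Lipschitz function $\varphi:[0,t]\to\mathbb{R}$ with $\varphi(0)=0$. Its \emph{mirror image} in the $y$-axis is $-\varphi$. Headings are real numbers, and $\equiv$ denotes congruence modulo $2\pi$.

\begin{problem}[MTIP]
Given a continuous target trajectory $E:[0,\infty)\to\mathbb{C}$, find the least $t_m>0$ for which a path of length $t_m$ ends at $E(t_m)$. Any such path is called a solution.
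\end{problem}

As in \cite{ZSCZ}, we work in the case where $t_m$ exists. No bound on the target's speed is needed.

\subsection{Necessary Conditions}

Put $w(c)=(1,ie^{ic})\in\mathbb{R}\times\mathbb{C}=\mathbb{R}^3$. The \emph{outcome} of a path $P$ is the pair formed by its length and its endpoint,
\begin{equation}
Z(P)=(t,p)=\int_0^t w(\varphi(s))\,\dd s .
\end{equation}
A segment of length $d$ and heading $c$ contributes $d\,w(c)$. An arc of radius $1$ whose heading sweeps an interval $J$, in either direction, contributes $\int_J w$. In particular, a full turn contributes $(2\pi,0)$.

Let $\mathcal{A}\subset\mathbb{R}^3$ be the set of all outcomes. It is closed, by the Arzel\`a--Ascoli theorem. It contains $(2\pi+|p|,p)$ for every $p$, since a segment of any direction can be inserted in a full turn. Hence every point $p$ is reached by a shortest path, that is, a solution of the RDP. We denote its length by $F[p]$. The same two facts show that $t_m$ exists if $E(0)\ne0$ and the target's speed is bounded by a constant less than $1$.

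Call a path of positive length \emph{extremal} if its outcome is not in the interior $\Int\mathcal{A}$.

\begin{lemma}\label{LE:extremal}
Every solution of the MTIP is extremal, and so is every shortest path to a point $p\ne0$.
\end{lemma}

Indeed, the points $(t,E(t))$ with $0<t<t_m$ lie outside $\mathcal{A}$ and tend to $(t_m,E(t_m))$ as $t\to t_m$. The second assertion is the case of a stationary target.

\subsection{Notations and definitions}\label{SS:notation}

Let $\mathcal{D}_r$ and $\mathcal{D}_l$ be the closed unit discs centered at $1$ and $-1$, with boundary circles $\mathcal{C}_r$ and $\mathcal{C}_l$. Set
\[
\Omega=\{p:\ y>0,\ \ 1\le|p-1|\le3,\ \ 1\le|p+1|\le3\}.
\]
The three regions of \cite{ZSCZ} are
\[
\mathcal{R}_2=\mathcal{D}_r\cup\mathcal{D}_l,\qquad
\mathcal{R}_3=\Omega\setminus\mathcal{R}_2,\qquad
\mathcal{R}_1=\mathbb{C}\setminus(\mathcal{R}_2\cup\mathcal{R}_3).
\]
The set $\Omega\cup\{0\}$ lies in the closure of $\mathcal{R}_3$, so it does not meet $\Int(\mathcal{R}_1\cup\mathcal{R}_2)$.

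We write $\Lt_\alpha$ and $\Rt_\alpha$ for left and right arcs of radius $1$ and length $\alpha$, and $\St_d$ for a segment of length $d$. Integration gives the endpoints
\begin{align}
\Rt_\alpha\St_d:&\quad p=1-e^{-i\alpha}(1-id)=1-\sigma e^{-i\omega},\qquad \sigma=\sqrt{1+d^2},\quad \omega=\alpha+\arctan d,\label{EQ:RS}\\
\Lt_b\Rt_\gamma:&\quad p=(e^{ib}-1)+(e^{ib}-e^{i(b-\gamma)})=-1+e^{ib}(2-e^{-i\gamma}).\label{EQ:LR}
\end{align}

To solve \eqref{EQ:LR} at a point $p\ne0$ with $x\ge0$, write $p+1=re^{i\xi}$, where $r>1$ and $|\xi|<\pi/2$. Taking moduli gives $r^2=5-4\cos\gamma$, so there is no solution if $r>3$. If $r\le3$, the roots in $(0,2\pi)$ are $\gamma^-\in(0,\pi]$ and $\gamma^+=2\pi-\gamma^-$. Define $\delta\in[0,\pi/2)$ by $2-e^{-i\gamma^-}=re^{i\delta}$, so that $2-e^{-i\gamma^+}=re^{-i\delta}$. The solutions with $0<\gamma<2\pi$ are then
\begin{equation}\label{EQ:pm}
\gamma=\gamma^\pm,\qquad b\equiv\alpha^\pm:=\xi\pm\delta\in(-\pi,\pi).
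\end{equation}
The distance $|p-1|=|re^{i\xi}-2|$ increases strictly with $|\xi|$ and equals $1$ at $|\xi|=\delta$. Therefore, for $r\le3$,
\begin{equation}\label{EQ:disc}
p\in\Int\mathcal{D}_r\iff|\xi|<\delta,\qquad\qquad p\in\mathcal{C}_r\iff|\xi|=\delta .
\end{equation}
In particular, $0\le\alpha^-\le\alpha^+$ when $p\in\Omega$.

\begin{definition}
For $p\in\Omega$ with $x\ge0$, let $P^\pm$ be the path $\Lt_{\alpha^\pm}\Rt_{\gamma^\pm}$ to $p$, and let $L^\pm[p]=\alpha^\pm+\gamma^\pm$ be its length. For $p\in\Omega$ with $x<0$, define $P^\pm$ and $L^\pm$ by mirror symmetry.
\end{definition}

On $\mathcal{R}_3\cap\{x>0\}$ these are the functions $L^\pm$ of \cite{ZSCZ}.

\begin{definition}
A candidate is a path of one of the following two kinds:
\begin{description}
\item (I) $\Rt_\alpha\St_d$ with $d\ge0$ and $0\le\alpha\le2\pi-2\arctan d$;
\item (II) $\Lt_b\Rt_\gamma$ with $0<b<\pi$ and $0<\gamma<2\pi$, ending in $\{x\ge0\}$.
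\end{description}
\end{definition}

In the notation of \eqref{EQ:RS}, condition (I) reads $\arctan d\le\omega\le2\pi-\arctan d$. For $\omega\in[0,2\pi]$ this is equivalent to $x=1-\sigma\cos\omega\ge0$, because $\sigma\cos(\arctan d)=1$. Thus all candidates end in $\{x\ge0\}$. Moreover, a point $p\ne0$ with $x\ge0$ is the endpoint of exactly one candidate of kind (I) if $p\notin\Int\mathcal{D}_r$, and of none otherwise.

\section{Characterizing the solution of the MTIP}\label{SE:main}

We first restrict the extremal paths, and then count those that reach a given point. All proofs are deferred to Appendix~\ref{AP:proofs}.

The first lemma concerns a path of at most two arcs that spends some additional time at its own headings. This time is described by a measure $\nu$.

\begin{lemma}\label{LE:key}
Let $P$ be $\Lt_b\Rt_\gamma$ or $\Rt_b\Lt_\gamma$, where $b\ge0$ and $\gamma>0$. Let $I$ be the interval of its headings and $a$ its final heading. Suppose that $\nu$ is a nonzero finite positive measure on $I$ and that
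\[
Z(P)+\int w\,\dd\nu\notin\Int\mathcal{A}.
\]
Then the following statements hold:
\begin{description}
\item (1) $\nu$ is concentrated on $a+2\pi\mathbb{Z}$;
\item (2) if $b>0$, then $\gamma\equiv0$.
\end{description}
\end{lemma}

Every path that is not straight turns out to have an outcome of the form $Z(P)+\int w\,\dd\nu$, possibly with $\nu=0$. This leads to the next lemma.

\begin{lemma}\label{LE:candidates}
Every extremal path is a candidate or the mirror image of a candidate.
\end{lemma}

It remains to count the candidates.

\begin{lemma}\label{LE:count}
Let $p\ne0$ with $x\ge0$.
\begin{description}
\item (1) If $p\notin\Omega$, at most one candidate ends at $p$.
\item (2) If $p\in\Omega$, each candidate ending at $p$ is $P^-$, $P^+$, or the one of kind (I). The length $G[p]$ of the latter satisfies $G[p]\le L^-[p]\le L^+[p]$, and both inequalities are strict if $p\in\Int\mathcal{R}_3$.
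\end{description}
\end{lemma}

By Lemma~\ref{LE:extremal}, the solution of the MTIP and the shortest path to the intercept point both come from this list. Where the list has a single entry, their lengths must agree. In the three theorems below, $E$ is continuous and $t_m$ is assumed to exist.

\begin{theorem}\label{TH:one}
If $E(t_m)\notin\Omega\cup\{0\}$, in particular if $E(t_m)\in\Int(\mathcal{R}_1\cup\mathcal{R}_2)$, then $t_m=F[E(t_m)]$. The solutions of the MTIP are then exactly the solutions of the RDP with endpoint $E(t_m)$.
\end{theorem}

\begin{theorem}\label{TH:two}
If $E(t_m)\in\Omega$, in particular if $E(t_m)\in\mathcal{R}_3$, then
\begin{equation}\label{EQ:tm}
t_m=\min\{t>0:\ t=F[E(t)],\ \ t=L^-[E(t)],\ \text{ or }\ t=L^+[E(t)]\},
\end{equation}
where the last two equations are considered when $E(t)\in\Omega$. If $E(t_m)\in\Int\mathcal{R}_3\cap\{x>0\}$, exactly one of the three equations holds at $t_m$. The solution is then unique, and has type $\Rt\St$, $\Lt_{\alpha^-}\Rt$, or $\Lt_{\alpha^+}\Rt$, respectively.
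\end{theorem}

\begin{theorem}\label{TH:types}
Every solution of the MTIP has type $\Rt\St$, $\Lt\St$, $\Rt\Lt$, or $\Lt\Rt$, where a piece may have length zero. If $E(t_m)=0$, the solution is one full turn.
\end{theorem}

\section{Examples}\label{SE:ex}

The first two examples show the reflections used for Lemma~\ref{LE:candidates}, and the third shows a boundary case. The proofs do not depend on them.

\paragraph{Case A.} The path $\Lt_{\pi/2}\Rt_\pi$ ends at $-1+3i$, and its chord has heading $\psi=\arctan(1/3)$. Its reflection in the chord is an arc from heading $2\psi$ to heading $0$, followed by $\Rt_{\pi/2-2\psi}\Lt_\pi$. That first arc supplies a measure $\nu$ spread over an interval, so the path is not extremal by Lemma~\ref{LE:key}(1).

\paragraph{Case B.} The path $\Rt_{2\pi}\St_1$ ends at $i$. Its tangent line after a quarter turn passes through $i$. Reflecting the rest of the path in this line gives $\Rt_{\pi/2}\Lt_{3\pi/2}\St_1$, with the same outcome. Neither path is extremal, by Lemma~\ref{LE:key}(2).

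\paragraph{Case C.} The target in the example of \cite{MIS}, which is Case D of \cite{ZSCZ}, is
\[
E(t)=-\frac{\sqrt3+1}{2}+\frac{\sqrt3}{4\pi}\,t+\frac{\sqrt3}{2}\,i .
\]
The point $E(2\pi)$ lies on $\mathcal{C}_l$. At its mirror image we have $r=\sqrt3$, $\xi=\delta=\pi/6$, and $\gamma^-=\pi/3$, so $F=L^-=\pi/3$ and $L^+=2\pi$. Thus $2\pi$ is a fixed point of $L^+[E(\cdot)]$, attained at a point of $\Omega$ that lies in neither $\Int\mathcal{R}_3$ nor $\Int(\mathcal{R}_1\cup\mathcal{R}_2)$.

\section{Conclusions}

The outcome of a path is linear in the time spent at each heading, and the curvature bound forces the path to spend at least the time of two arcs in visiting its extreme headings. For an extremal path, whatever time is left must form one final segment. Together with two reflections, this yields the four types and the fixed-point description of the intercept time for every continuous target for which the MTIP has a solution.

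\appendix

\section{Proofs for the results in Section~\ref{SE:main}}\label{AP:proofs}

\paragraph{Proof of Lemma~\ref{LE:key}.}
By symmetry let $P=\Lt_b\Rt_\gamma$, and put $Z=Z(P)+\int w\,\dd\nu$. For a heading $c$, the linear form $\ell_c(t,p)=t-\langle p,ie^{ic}\rangle$ satisfies
\[
\ell_c(w(h))=1-\cos(h-c).
\]
It vanishes on the independent vectors $w(c)$ and $w'(c)$. Hence $w(c)$, $w'(c)$, $w(h)$ form a basis of $\mathbb{R}^3$ whenever $h\not\equiv c$.

(1) The $\nu$-average of $w$ lies in the convex hull of the compact set $w(I)$. So $\int w\,\dd\nu$ is a finite sum $\sum_j d_j w(c_j)$ with $d_j>0$ and distinct $c_j\in I$. For each $j$, insert a segment of length $d_j$ in $P$ at a point of heading $c_j$. The resulting path has outcome $Z$ and final heading $a$.

Suppose that one of the segments has heading $c\not\equiv a$. It is not the last piece, so we can make three changes on disjoint parts of the path.
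\begin{itemize}
\item On the first half of the segment, replace the heading $c$ by $c+\varepsilon_1\chi(s)$, where $\chi\ge0$ is a nonzero $1$-Lipschitz function vanishing at both ends of that half.
\item Lengthen the second half of the segment by $\varepsilon_2$.
\item Lengthen the last piece of the path by $\varepsilon_3$.
\end{itemize}
These changes give a path for all small $\varepsilon_k$ of either sign. The outcome is a $C^1$ function of $(\varepsilon_1,\varepsilon_2,\varepsilon_3)$, whose partial derivatives at $0$ are $(\int\chi)\,w'(c)$, $w(c)$, and $w(a)$. They form a basis, so the inverse function theorem gives $Z\in\Int\mathcal{A}$, a contradiction.

Thus all $c_j\equiv a$, and $\int w\,\dd\nu=d\,w(a)$ with $d>0$. Applying $\ell_a$ gives $\int(1-\cos(h-a))\,\dd\nu(h)=0$, which proves (1).

(2) We now know that $Z$ is the outcome of $\Lt_b\Rt_\gamma\St_d$. Make the first two changes on its segment, so that $c=a$. As the third change, lengthen both arcs by $\varepsilon_3$, which is possible for either sign because $b,\gamma>0$. This preserves the heading of the segment and adds $2\int_b^{b+\varepsilon_3}w$ to the outcome. The third derivative is now $2w(b)$, and the same argument forces $b\equiv a$. Hence $\gamma=b-a\equiv0$. $\square$

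\paragraph{Proof of Lemma~\ref{LE:candidates}.}
Let $\varphi:[0,t]\to\mathbb{R}$ be an extremal path with outcome $Z$. A straight path is a candidate, so assume that $\varphi$ is not constant.

\emph{Step 1: splitting off two arcs.} Let $a=\min\varphi$ and $b=\max\varphi$ be first attained at times $s_a$ and $s_b$. Passing to the mirror image if necessary, assume $s_b<s_a$. Then $a<0\le b$. Put $\gamma=b-a$, and define a function $m\ge0$ almost everywhere by
\[
m=1-\dot\varphi\ \text{ on }(0,s_b),\qquad m=1+\dot\varphi\ \text{ on }(s_b,s_a),\qquad m=1\ \text{ on }(s_a,t).
\]
Let $\nu$ be the image of the measure $m\,\dd s$ under $\varphi$. It is a finite positive measure on $[a,b]$. By the chain rule,
\begin{equation}\label{EQ:split}
Z=\int_0^b w+\int_a^b w+\int_0^t w(\varphi(s))\,m(s)\,\dd s=Z(\Lt_b\Rt_\gamma)+\int w\,\dd\nu .
\end{equation}
If $\nu=0$, then $m=0$ almost everywhere, and the path is $\Lt_b\Rt_\gamma$ itself.

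\emph{Step 2: full turns.} If $\gamma\ge2\pi$, we can take a full turn out of the second arc:
\[
Z=Z(\Rt_{2\pi})+\int_0^b w+\int_{a+2\pi}^b w+\int w\,\dd\nu .
\]
Modulo $2\pi$, every heading occurs on $\Rt_{2\pi}$. So Lemma~\ref{LE:key}(1) applies with $P=\Rt_{2\pi}$ and the measure given by the last three terms, unless that measure is zero. In either case the intervals $[0,b]$ and $[a+2\pi,b]$ have length zero. Only two cases therefore remain: $b>0$ with $\gamma<2\pi$, and $b=0$ with $\gamma\le2\pi$.

\emph{Step 3: the case $b>0$.} Here $0<b<\gamma<2\pi$. Lemma~\ref{LE:key}(2) gives $\nu=0$, so the path is $\Lt_b\Rt_\gamma$. By \eqref{EQ:LR}, its endpoint is the sum of two chords,
\[
p=2\sin\tfrac b2\;ie^{ib/2}+2\sin\tfrac\gamma2\;ie^{i(a+b)/2}.
\]
Both coefficients are positive, and the two headings differ by $-a/2\in(0,\pi)$. Hence $p=|p|\,ie^{i\psi}\ne0$ with
\[
a+b<2\psi<b .
\]

Suppose that $\psi>0$. Reflection in the line through $0$ and $p$ preserves the length and both ends of the curve, and replaces the heading $\varphi$ by $2\psi-\varphi$. The new heading falls from $2\psi>0$ to $2\psi-b<0$ and then rises to $2\psi-a>2\psi$. Cutting the reflected curve where its heading first vanishes, we get
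\[
Z=Z(\Rt_{b-2\psi}\Lt_\gamma)+\int_0^{2\psi}w .
\]
All headings in $[0,2\psi]$ occur on $\Rt_{b-2\psi}\Lt_\gamma$, so this contradicts Lemma~\ref{LE:key}(1).

Thus $\psi\le0$. It follows that $a+b<0$, so $2b<\gamma<2\pi$. Also $\psi>a/2>-\pi$, so $x=-|p|\sin\psi\ge0$. The path is a candidate of kind (II).

\emph{Step 4: the case $b=0$.} Here $s_b=0$. Let $d$ be the total mass of $\nu$. If $d=0$, the path is $\Rt_\gamma$ with $\gamma\le2\pi$, a candidate of kind (I). Let $d>0$, and put $\beta=2\arctan d\in(0,\pi)$. By Lemma~\ref{LE:key}(1), $\nu$ is concentrated on $a+2\pi\mathbb{Z}$, so $Z=Z(\Rt_\gamma\St_d)$.

Suppose that $\kappa:=\gamma-(2\pi-\beta)>0$. By \eqref{EQ:RS}, the path $\Rt_{2\pi-\beta}\St_d$ ends at $-id$, which lies on its initial tangent line. We may therefore reflect this final portion of $\Rt_\gamma\St_d$ in its initial tangent line without moving the endpoint:
\[
Z=Z(\Rt_\kappa\Lt_{2\pi-\beta}\St_d).
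\]
Since $\kappa>0$ and $2\pi-\beta\not\equiv0$, this contradicts Lemma~\ref{LE:key}(2), applied with a point mass at the final heading.

Thus $\gamma\le2\pi-\beta<2\pi$, and $\nu$ is concentrated at the single point $a$. This means that $m=0$ almost everywhere on $\{\varphi\ne a\}$. Hence $\dot\varphi=-1$ almost everywhere on $(0,s_a)$, and $\varphi=a$ on $[s_a,t]$. The path is $\Rt_\gamma\St_d$, a candidate of kind (I). $\square$

\paragraph{Proof of Lemma~\ref{LE:count}.}
Candidates of kind (I) were counted at the end of Subsection~\ref{SS:notation}. By \eqref{EQ:pm}, a candidate of kind (II) ending at $p$ requires $r\le3$ and $(b,\gamma)=(\alpha^\pm,\gamma^\pm)$ with $\alpha^\pm>0$.

(1) If $p\in\Int\mathcal{D}_r$, there is no candidate of kind (I), and $\alpha^-<0$ by \eqref{EQ:disc}. Only $\Lt_{\alpha^+}\Rt_{\gamma^+}$ remains. Otherwise $1\le|p-1|\le r$, so $p\notin\Omega$ means that $r>3$ or $y\le0$. If $r\le3$ and $y\le0$, then $\xi\le-\delta$ by \eqref{EQ:disc}, so $\alpha^\pm\le0$. In both situations only the candidate of kind (I) remains.

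(2) The list of candidates follows from the first paragraph. We have $L^+-L^-=2\delta+2(\pi-\gamma^-)\ge0$, with strict inequality if $r<3$.

The inequality $G\le L^-$ expresses the classical fact that a taut string is the shortest way around a disc. To check it, write the points of $U=\{y\ge0\}\setminus\Int\mathcal{D}_r$ as $1-\sigma e^{-i\omega}$ with $\sigma\ge1$ and $0\le\omega\le\pi$. Define on $U$
\[
G=\omega+d-\arctan d,\qquad d=\sqrt{\sigma^2-1}.
\]
This function vanishes at the origin. By \eqref{EQ:RS}, its value at $p$ is the length $\alpha+d$ of the candidate of kind (I). Since $\partial G/\partial\sigma=d/\sigma$, it is $C^1$ up to the boundary of $U$, and
\[
|\nabla G|^2=\frac{d^2}{\sigma^2}+\frac{1}{\sigma^2}=1 .
\]
So any path to $p$ that stays in $U$ has length at least $G[p]$.

The path $P^-$ stays in $U$. Its first arc lies on the upper half of $\mathcal{C}_l$, because $0\le\alpha^-<\pi/2$. By \eqref{EQ:LR}, its second arc is obtained from $\Rt_{\gamma^-}$, which lies on the upper half of $\mathcal{C}_r$, by a rotation through $\alpha^-$ about $-1$. Seen from $-1$, this rotation raises arguments in $[0,\pi/2)$ to arguments in $[0,\pi)$. It therefore keeps $y\ge0$ and does not decrease the distance to $1$. Hence $G[p]\le L^-[p]$.

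Finally, let $p\in\Int\mathcal{R}_3$. Then $r<3$, and $\alpha^->0$ by \eqref{EQ:disc}. The function $G$ grows at unit rate along the tangent rays of $\mathcal{C}_r$ obtained by fixing $\alpha$ in \eqref{EQ:RS}, so $\nabla G$ points along these rays. Equality $G[p]=L^-[p]$ would force $P^-$ to follow $\nabla G$. Every tangent line of its first arc would then touch $\mathcal{C}_r$, whereas $\mathcal{C}_l$ and $\mathcal{C}_r$ have only three common tangents. $\square$

\paragraph{Proof of Theorems~\ref{TH:one}, \ref{TH:two}, and \ref{TH:types}.}
Put $p=E(t_m)$, and assume by symmetry that $x\ge0$. By Lemmas~\ref{LE:extremal} and \ref{LE:candidates}, every solution is a candidate or the mirror image of one, so it has one of the four types. By \eqref{EQ:RS} and \eqref{EQ:LR}, the only candidate of positive length ending at $0$ is $\Rt_{2\pi}$. This proves Theorem~\ref{TH:types}.

Let $p\ne0$. If $x>0$, an extremal path to $p$ is itself a candidate, since mirror images of candidates end in $\{x\le0\}$. If $x=0$, a path to $p$ and its mirror image have the same outcome. In either case, Lemma~\ref{LE:extremal} shows that both $t_m$ and $F[p]$ are lengths of candidates ending at $p$.

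If $p\notin\Omega$, Lemma~\ref{LE:count}(1) gives $t_m=F[p]$. This proves Theorem~\ref{TH:one}.

If $p\in\Omega$, Lemma~\ref{LE:count}(2) gives $F[p]=G[p]$ and $t_m\in\{F[p],L^-[p],L^+[p]\}$. So $t_m$ belongs to the set in \eqref{EQ:tm}. Each $t$ in that set is the length of a path ending at $E(t)$, and hence is at least $t_m$. This proves \eqref{EQ:tm}. If $p\in\Int\mathcal{R}_3$ and $x>0$, the three lengths are distinct and every solution is a candidate, so its length determines it. This proves Theorem~\ref{TH:two}. $\square$

\end{document}
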